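# VISCOSITY APPROXIMATION WITH MK CONTRACTIONS AT THE OPTIMAL COST PER OPERATOR FOR COMMON FIXED POINT AND SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a split feasibility problem over the common fixed points of countably many nonexpansive mappings in Hilbert spaces, and assume that it has a solution. We construct an explicit viscosity method with a Meir–Keeler contraction that converges strongly to the same point as the method of Lv and Fong. It also satisfies explicit residual bounds, with no regularity assumption. For deterministic methods in $\ell^2$ with a prescribed number of evaluations of each operator, we determine the minimax value of every weighted root-sum-square of finitely many residuals, up to absolute constants. One step of our method attains this value. The constants do not depend on the weights, the budgets or the number of mappings.

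**Keywords.** Common fixed point; Meir–Keeler contraction; Oracle complexity; Split feasibility problem; Strong convergence.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. After multiplying $A$ and $Q$ by a common factor, we assume throughout that $\|A\|\le1$. The split feasibility problem of Censor and Elfving [6] asks for a point $x$ with
$$x\in C,\qquad Ax\in Q.\tag{1.1}$$
We write $Sol(SFP)$ for its solution set. See [5] for applications to signal processing and image reconstruction.

A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is $F(T)$. A mapping $g:C\to C$ is a *Meir–Keeler (MK) contraction* if for each $\varepsilon>0$ there is $\delta>0$ such that $\varepsilon\le\|x-y\|<\varepsilon+\delta$ implies $\|g(x)-g(y)\|<\varepsilon$. Such a mapping is nonexpansive and has exactly one fixed point [16].

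Given nonexpansive mappings $T_1,T_2,\dots:C\to C$, we seek a point of
$$\Omega=\bigcap_{i\ge1}F(T_i)\cap Sol(SFP),$$
which we assume to be nonempty. The set $\Omega$ is closed and convex. If $P_\Omega$ is the metric projection onto it, then $P_\Omega g$ is an MK contraction. Hence there is a unique $\bar x\in\Omega$ with
$$\langle g(\bar x)-\bar x,\,x-\bar x\rangle\le0\qquad\text{for all }x\in\Omega.\tag{1.2}$$

For one mapping, Halpern [9] obtained strong convergence by mixing each iterate with a fixed anchor. Moudafi [17] replaced the anchor by a contraction, and Suzuki [24] treated MK contractions. Lv and Fong [14, Theorem 3.1] studied the iteration
$$x_{n+1}=P_C\big(\alpha_ng(x_n)+\gamma_n(x_n-\mu_nA^*(I-P_Q)Ax_n)+\beta_nW_nx_n\big),\tag{1.3}$$
where $W_n$ is the $W$-mapping built from $T_1,\dots,T_n$, the coefficients $\alpha_n,\beta_n,\gamma_n$ are positive with sum $1$, and $0<\mu_n<2/\|A\|^2$. Their theorem states that $x_n\to\bar x$ under several conditions on the parameters, including bounded variation. It gives no rate.

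Other strong convergence theorems for sequences of mappings are due to Aoyama and Kohsaka [1] and to Boţ and Meier [3]. Sulaver [23] recently removed the variation conditions from a related $W$-mapping scheme. The rates in [23], like those in [2], assume a Hölder error bound.

Without an error bound, the natural quantities to estimate are the residuals $\|x-T_ix\|$ and $\operatorname{dist}(Ax,Q)$. For a single mapping, the best worst-case residual after $N$ evaluations has order $1/N$ [12, 21, 22]. The same holds for a linear equation [18]. In the present problem there are many operators, whose costs and required accuracies may be very different. This leads to the following question.

**Question.** Which residuals can be guaranteed with $N_0$ evaluations of $A$ and $A^*$, and $N_i$ evaluations of $T_i$? Can they be attained by a method that converges strongly to $\bar x$?

To state the answer, let $m\ge1$ and take *weights* $w=(w_0,\dots,w_m)$ with $w_0\ge0$ and $w_1,\dots,w_m>0$. Define
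$$\rho_w(x)=\Big(w_0^2\operatorname{dist}(Ax,Q)^2+\sum_{i=1}^mw_i^2\|x-T_ix\|^2\Big)^{1/2},$$
$$\hat w_i=\Big(\sum_{0\le j\le m,\ j\ne i}w_j^2\Big)^{1/2},\qquad \nu_i=w_i\min\{w_i,\hat w_i\}\qquad(1\le i\le m).$$
For a *budget* $N=(N_0,\dots,N_m)$ of positive integers, put
$$\Lambda(w,N)=\max\Bigg\{\frac{w_0}{N_0},\ \ \max_{1\le i\le m}\sqrt{\frac{\nu_i}{N_i}},\ \ \Big(\sum_{i=1}^m\frac{w_i^2}{N_i^2}\Big)^{1/2}\Bigg\}.\tag{1.4}$$
Suppose that the starting point is within distance $R$ of $\Omega$. We prove that the best value of $\rho_w$ that a deterministic method with budget $N$ can guarantee in $\ell^2$ lies between $2^{-11}R\Lambda(w,N)$ and $540R\Lambda(w,N)$ (Corollary 3.3). The upper bound comes from one step of a new viscosity iteration, which converges strongly to $\bar x$ for every MK contraction (Theorem 3.1).

The first term of (1.4) shows that the fixed point constraints do not slow down the split feasibility part. The second shows that the residual of $T_i$ decays only like $N_i^{-1/2}$ once another constraint has comparable weight. The third couples the budgets of all the mappings.

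For example, $O(N)$ evaluations of each of $A,A^*,T_1,\dots,T_N$ give
$$\operatorname{dist}(Ax,Q)=O(1/N),\qquad \sum_{i=1}^N\|x-T_ix\|^2=O(1/N).$$
The total cost has the same order as that of $N$ steps of (1.3), whose worst-case split residual is at least of order $N^{-1/2}$ (Remark 3.5).

Counting the evaluations of different operators separately is the idea behind gradient sliding [11]; see [19] for recent work on saddle point problems. The method closest to ours is the multi-timescale primal–dual method of Zhang and Jaillet [26], which bounds a duality gap. From it we take the use of averages over time blocks of different lengths. We combine this with the extrapolation of Chambolle and Pock [7] and with Peaceman–Rachford reflections [13], applied one after another as in [4, 15]. Our lower bounds build on the chain constructions of [18, 21] and on the idea of Woodworth and Srebro [25] of distributing a chain among many components. To our knowledge, the characterization by (1.4) is new.

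## 2. Preliminaries

We use the following standard facts.

(a) For a nonempty closed convex set $E$ and $y\in E$, we have $\langle P_Ex-x,P_Ex-y\rangle\le0$.

(b) If $T$ is nonexpansive and $G=I-T$, then $\langle Gx-Gy,x-y\rangle\ge\frac12\|Gx-Gy\|^2$.

(c) $2\langle x-v,x-y\rangle=\|x-y\|^2-\|v-y\|^2+\|x-v\|^2$.

(d) $4\langle x-v,x-y\rangle=\|2x-v-y\|^2-\|v-y\|^2$.

**Lemma 2.1.** [24] *Let $g$ be an MK contraction on the convex set $C$. For each $\varepsilon>0$ there is $c_\varepsilon\in(0,1)$ such that $\|g(x)-g(y)\|\le c_\varepsilon\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

**Lemma 2.2.** [20] *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup q$ and $x_n-Tx_n\to0$, then $q\in F(T)$.*

The first inequality of the next lemma is known; see [8, 12].

**Lemma 2.3.** *Let $T:C\to C$ be nonexpansive and $z\in C$. Define the Halpern iterates by $z^0=z$ and $z^k=(z+kTz^{k-1})/(k+1)$. Then, for all $y\in C$,*
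$$k\|z^k-Tz^k\|\le2\|z^k-z\|\le4\|z-y\|+k\|y-Ty\|.$$

*Proof.* Induction gives $\|z^k-y\|\le\|z-y\|+\frac k2\|y-Ty\|$, which implies the second inequality. With $f_k=z^k-Tz^k$, we have
$$k(z^k-z^{k-1})=z-z^k-kf_{k-1},\qquad (k+1)(z^k-z^{k-1})=z-z^{k-1}-kf_{k-1}.$$
Thus (b) gives
$$k(k+1)\|f_k-f_{k-1}\|^2\le2(k+1)\langle f_k,z-z^k-kf_{k-1}\rangle-2k\langle f_{k-1},z-z^{k-1}-kf_{k-1}\rangle.$$
This says that $V_k=k(k+1)\|f_k\|^2-2(k+1)\langle f_k,z-z^k\rangle$ satisfies $V_k\le V_{k-1}$. Since $V_0=0$, the first inequality follows. □

We now define the procedure that replaces the $W$-mapping. Let $w$ be weights and $K=(K_0,\dots,K_m)$ positive integers. Call $(w,K)$ *admissible* if
$$w_0=K_0,\qquad \nu_i\le K_i\quad(1\le i\le m),\qquad\sum_{i=1}^m\frac{w_i^2}{K_i^2}\le1.$$
For $1\le i\le m$, put
$$G_i=I-T_iP_C,\qquad \theta_i=\frac{\nu_i}{K_i}\le1,\qquad\sigma_i=\frac{\nu_i}{K_i^2},\qquad \sigma=\sum_{i=1}^m\sigma_i\le1.$$
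Let $L$ be the least common multiple of $K_0,\dots,K_m$. For $0\le i\le m$, divide $\{1,\dots,L\}$ into $K_i$ consecutive intervals of equal length, called *$i$-blocks*. We shall construct $y_1,\dots,y_L\in C$, and we write $\bar y_{i,k}$ for their mean over the $k$th $i$-block.

**The sweep with input $u\in C$ and anchor $a\in C$.** Set $y_0=\bar y_{0,0}=\bar y_{0,-1}=u$, $r_{i,0}=u$ for $1\le i\le m$, and $\eta_0=0\in H_2$. For $t=1,\dots,L$, perform three steps.

(S1) If $t$ is the first element of the $k$th $0$-block, compute
$$\zeta_k=\eta_{k-1}+A(2\bar y_{0,k-1}-\bar y_{0,k-2}),\qquad \eta_k=\frac{K_0}{K_0+1}(I-P_Q)\zeta_k,\qquad v_{0,k}=\bar y_{0,k-1}-A^*\eta_k.$$

(S2) Set $s=y_{t-1}$. For $i=1,\dots,m$ in turn, if $t$ is the first element of the $k$th $i$-block, compute
$$b_{i,k}=\frac{s+\sigma_ir_{i,k-1}}{1+\sigma_i},\qquad \xi_{i,k}=b_{i,k}-\frac{\theta_i}{4(1+\sigma_i)}G_ib_{i,k},\qquad v_{i,k}=2\xi_{i,k}-r_{i,k-1},$$
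and replace $s$ by $2\xi_{i,k}-s$. Let $s_t$ be the final value of $s$.

(S3) With $v_i$ denoting the most recently computed $v_{i,k}$, set
$$y_t=P_C\left(\frac{a+Ls_t+K_0v_0+2\sum_{i=1}^m\theta_iv_i}{1+L+K_0+2\sum_{i=1}^m\theta_i}\right).$$
For each $i\ge1$ such that $t$ is the last element of the $k$th $i$-block, set $r_{i,k}=2\bar y_{i,k}-v_{i,k}$.

After step $L$, write $r_i=r_{i,K_i}$ and put
$$z=\frac1L\sum_{t=1}^Ly_t,\qquad u^+=P_C\left(\frac{z+y_L+\bar y_{0,K_0}+\sum_{i=1}^m\sigma_ir_i}{3+\sigma}\right).$$
Choose $j\in\{1,\dots,m\}$ with $w_j$ largest, and let $J=\lfloor w_j/\hat w_j\rfloor$. Let $x$ be the $J$th Halpern iterate of $T_j$ starting from $z$. The sweep returns $(x,u^+)$.

A sweep evaluates each of $A,A^*,P_Q$ exactly $K_0$ times. It evaluates $T_i$ exactly $K_i$ times, apart from $J\le w_j\le K_j$ further evaluations of $T_j$.

**Lemma 2.4.** *Let $(w,K)$ be admissible, let $p\in\Omega$, and put $\Delta=\|a-p\|^2-\|a-z\|^2$.*

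(i) *Both $\|z-p\|^2$ and $(3+\sigma)\|u^+-p\|^2$ are at most $(2+\sigma)\|u-p\|^2+\Delta$.*

(ii) *If $\|u-p\|\le D$, $\Delta\le D^2$ and $\|a-z\|\le3w_0D$, then*
$$\rho_w(x)\le180D,\qquad\|x-z\|\le55D/w_0.$$

*Proof.* Sums over $i$ run from $1$ to $m$.

**Step 1: an energy inequality.** Fix $y\in C$. Apply (a) to (S3), clear the denominator, multiply by $2/L$ and sum over $t$. The function $\xi\mapsto\langle\xi-v,\xi-y\rangle$ is convex, so Jensen's inequality gives
$$\begin{aligned}&\sum_t2\langle y_t-s_t,y_t-y\rangle+2\langle z-a,z-y\rangle+\sum_k2\langle\bar y_{0,k}-v_{0,k},\bar y_{0,k}-y\rangle\\&\qquad+\sum_{i,k}4\sigma_i\langle\bar y_{i,k}-v_{i,k},\bar y_{i,k}-y\rangle\le0.\end{aligned}\tag{2.1}$$
By (c), each term of the first sum is at least $\|y_t-y\|^2-\|s_t-y\|^2$. By (d), the terms of the last sum equal $\sigma_i(\|r_{i,k}-y\|^2-\|v_{i,k}-y\|^2)$.

For the middle sum, put
$$\psi_k=\eta_k+A(\bar y_{0,k}-\bar y_{0,k-1}),\qquad q_k=\zeta_k-\eta_k=P_Q\zeta_k+\eta_k/K_0.$$
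Then $\psi_0=0$ and
$$\psi_k-\psi_{k-1}=A\bar y_{0,k}-q_k.\tag{2.2}$$
Moreover,
$$2\langle\eta_k,\psi_k-\psi_{k-1}\rangle\ge\|\psi_k\|^2-\|\psi_{k-1}\|^2-\|\psi_k-\eta_k\|^2,$$
and $\|\psi_k-\eta_k\|\le\|\bar y_{0,k}-\bar y_{0,k-1}\|$. Together with (c), these give
$$\begin{aligned}2\langle\bar y_{0,k}-v_{0,k},\bar y_{0,k}-y\rangle\ge{}&\|\bar y_{0,k}-y\|^2-\|\bar y_{0,k-1}-y\|^2\\&+\|\psi_k\|^2-\|\psi_{k-1}\|^2+2\langle\eta_k,q_k-Ay\rangle.\end{aligned}$$

Next write $h_{i,k}=G_ib_{i,k}$. By (d), an update $s'=2\xi_{i,k}-s$ in (S2) satisfies
$$\begin{aligned}&\|s'-y\|^2-\|s-y\|^2+\sigma_i\big(\|v_{i,k}-y\|^2-\|r_{i,k-1}-y\|^2\big)\\&\qquad=4(1+\sigma_i)\langle\xi_{i,k}-b_{i,k},\xi_{i,k}-y\rangle=-\theta_i\langle h_{i,k},\xi_{i,k}-y\rangle.\end{aligned}$$
Add all these identities to (2.1). The squared norms telescope. With
$$\mathcal E(y)=\|y_L-y\|^2+\|\bar y_{0,K_0}-y\|^2+\sum_i\sigma_i\|r_i-y\|^2,$$
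we obtain
$$\begin{aligned}&\mathcal E(y)+\|\psi_{K_0}\|^2+2\langle z-a,z-y\rangle+2\sum_k\langle\eta_k,q_k-Ay\rangle\\&\qquad+\sum_{i,k}\theta_i\langle h_{i,k},\xi_{i,k}-y\rangle\le(2+\sigma)\|u-y\|^2.\end{aligned}\tag{2.3}$$
We also note that (a), applied to $Q$, gives
$$\langle\eta_k,q_k-Ay\rangle\ge\frac{\|\eta_k\|^2}{K_0}-\|\eta_k\|\operatorname{dist}(Ay,Q)\ge-\frac{K_0}4\operatorname{dist}(Ay,Q)^2.\tag{2.4}$$

**Step 2: testing at a solution.** Let $\tau_i=\theta_i/(4(1+\sigma_i))\le\frac14$. Since $G_ip=0$, (b) yields
$$\langle h_{i,k},\xi_{i,k}-p\rangle\ge(\tfrac12-\tau_i)\|h_{i,k}\|^2\ge\tfrac14\|h_{i,k}\|^2.$$
Taking $y=p$ in (2.3) and using (c) and (2.4), we get
$$\mathcal E(p)+\|z-p\|^2+\|\psi_{K_0}\|^2+\frac2{K_0}\sum_k\|\eta_k\|^2+\frac14\sum_{i,k}\theta_i\|h_{i,k}\|^2\le(2+\sigma)\|u-p\|^2+\Delta.\tag{2.5}$$
Convexity of $\|\cdot\|^2$ and nonexpansiveness of $P_C$ now give (i).

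From now on assume the hypotheses of (ii). The right side of (2.5) is then at most $4D^2$. Summing (2.2) gives
$$K_0Az=\psi_{K_0}+\sum_kP_Q\zeta_k+\frac1{K_0}\sum_k\eta_k.$$
As $Q$ is convex and $w_0=K_0$, it follows that
$$w_0\operatorname{dist}(Az,Q)\le\|\psi_{K_0}\|+\Big(\frac1{K_0}\sum_k\|\eta_k\|^2\Big)^{1/2}\le\sqrt6\,D.\tag{2.6}$$

**Step 3: testing at an arbitrary point.** Let $y\in C$, $f_i=G_iy$ and $d=\|z-y\|$. Dropping indices, we have by (b)
$$\begin{aligned}\langle h-f,\xi-y\rangle&\ge\tfrac12\|h-f\|^2-\tau\langle h-f,h\rangle\\&=\tfrac12\|f\|^2-(1-\tau)\langle f,h\rangle+(\tfrac12-\tau)\|h\|^2\ge\tfrac14\|f\|^2-\tfrac12\|h\|^2.\end{aligned}$$
The last step uses $(1-\tau)\langle f,h\rangle\le\frac14\|f\|^2+(1-\tau)^2\|h\|^2$.

Since $r_{i,k}-r_{i,k-1}=2(\bar y_{i,k}-\xi_{i,k})$, we have $\sum_k\xi_{i,k}=K_iz-\frac12(r_i-u)$. Since $\theta_i^2=\nu_i\sigma_i$, we also have
$$\tfrac{\theta_i}2\langle f_i,r_i-u\rangle\le\tfrac{\nu_i}8\|f_i\|^2+\tfrac{\sigma_i}2\|r_i-u\|^2\le\tfrac{\nu_i}8\|f_i\|^2+\sigma_i\|r_i-y\|^2+\sigma_i\|u-y\|^2.$$
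Therefore
$$\begin{aligned}\theta_i\sum_k\langle h_{i,k},\xi_{i,k}-y\rangle\ge{}&\nu_i\big(\langle f_i,z-y\rangle+\tfrac18\|f_i\|^2\big)\\&-\sigma_i\|r_i-y\|^2-\sigma_i\|u-y\|^2-\tfrac{\theta_i}2\sum_k\|h_{i,k}\|^2.\end{aligned}$$
Insert this in (2.3), where the terms $\sigma_i\|r_i-y\|^2$ cancel. By (2.4)–(2.6), $\|u-z\|\le3D$ and $w_0\ge1$,
$$\begin{aligned}\sum_i\nu_i\big(\langle f_i,z-y\rangle+\tfrac18\|f_i\|^2\big)&\le4(3D+d)^2+6w_0Dd+\tfrac12(\sqrt6D+w_0d)^2+8D^2\\&\le(7D+3w_0d)^2.\end{aligned}\tag{2.7}$$
The choice $y=z$, together with (2.6), gives
$$w_0^2\operatorname{dist}(Az,Q)^2+\sum_i\nu_i\|z-T_iz\|^2\le(20D)^2.\tag{2.8}$$

**Step 4: the mapping of largest weight.** For $i\ne j$ we have $\hat w_i\ge w_j\ge w_i$, so $\nu_i=w_i^2$. If $J=0$, then also $\nu_j=w_j^2$ and $x=z$, and (2.8) proves (ii).

Suppose that $J\ge1$, so that $\nu_j=w_j\hat w_j$. Put $\gamma=w_j/(27\hat w_j)$. Let $y\in C$ be the fixed point of the contraction $y\mapsto(z+\gamma T_jy)/(1+\gamma)$, so that $z-y=\gamma G_jy$. The $j$th term on the left of (2.7) is at least $27\hat w_j^2d^2$. For $i\ne j$, the $i$th term is at least $-2w_i^2d^2$. Since $w_0\le\hat w_j$, we find
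$$25\hat w_j^2d^2\le(7D+3\hat w_jd)^2,\qquad\text{so}\qquad\hat w_jd\le\tfrac72D.$$
Now $w_j/(2\hat w_j)\le J\le27\gamma$, and Lemma 2.3 gives
$$\hat w_j\|x-z\|\le\big(2+\tfrac{27}2\big)\hat w_jd\le55D,\qquad w_j\|x-T_jx\|\le w_j\Big(\frac4J+\frac1\gamma\Big)d\le35\hat w_jd\le123D.$$
Each residual is $2$-Lipschitz. By (2.8) and Minkowski's inequality, the remaining terms of $\rho_w(x)^2$ therefore sum to at most $(20D+2\hat w_j\|x-z\|)^2\le(130D)^2$. Since $123^2+130^2\le180^2$, (ii) follows. □

## 3. Main results

Let $g$ be an MK contraction on $C$ and let $u_1\in C$. Call $R>0$ a *radius* for these data if some $p\in\Omega$ satisfies
$$\|u_1-p\|\le R,\qquad\|g(y)-p\|\le R\quad\text{for all }y\in C\text{ with }\|y-p\|\le R.\tag{3.1}$$
Every sufficiently large $R$ is a radius, because Lemma 2.1 gives $\|g(y)-p\|\le\max\{1,c_1R\}+\|g(p)-p\|$ for such $y$. If $g\equiv u_1$, then (3.1) just says that $\operatorname{dist}(u_1,\Omega)\le R$.

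**Theorem 3.1.** *Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex, let $\|A\|\le1$, and let $T_1,T_2,\dots:C\to C$ be nonexpansive with $\Omega\ne\emptyset$. Let $g$ be an MK contraction on $C$, let $u_1\in C$, and let $R$ be a radius. Choose admissible pairs $(w^n,K^n)$, with indices $0,\dots,m_n$, such that $m_n\to\infty$ and $w_i^n\to\infty$ for each fixed $i\ge0$. Let $(x_n,u_{n+1})$ be the result of the sweep with parameters $(w^n,K^n)$, input $u_n$ and anchor $g(u_n)$. Then:*

(i) *$\{x_n\}$ and $\{u_n\}$ converge strongly to the point $\bar x\in\Omega$ that solves (1.2).*

(ii) *$\rho_{w^n}(x_n)\le180R$ for every $n$, and $\rho_{w^n}(x_n)\to0$.*

*Step $n$ evaluates $g$ once, each of $A,A^*,P_Q$ exactly $K_0^n$ times, and $T_i$ at most $2K_i^n$ times for $1\le i\le m_n$.*

*Proof.* The evaluation counts were noted in Section 2. Let $z_n$ be the mean $z$ of the $n$th sweep, and let $p$ be as in (3.1).

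If $\|u_n-p\|\le R$, then $\|g(u_n)-p\|\le R$, and Lemma 2.4(i) gives $\|u_{n+1}-p\|\le R$ and $\|z_n-p\|\le2R$. By induction these bounds hold for all $n$. In particular, $\|g(u_n)-z_n\|\le3R$. Lemma 2.4(ii) with $D=R$ yields
$$\rho_{w^n}(x_n)\le180R,\qquad\|x_n-z_n\|\le55R/w_0^n\to0.$$

It follows that $\operatorname{dist}(Ax_n,Q)\to0$ and $x_n-T_ix_n\to0$ for each $i$. By Lemma 2.2 and weak lower semicontinuity of $\operatorname{dist}(A\,\cdot,Q)$, all weak cluster points of the bounded sequence $\{z_n\}$ lie in $\Omega$. Hence (1.2) implies
$$\varepsilon_n:=2\max\{0,\langle g(\bar x)-\bar x,z_n-\bar x\rangle\}\to0.$$

We now apply Lemma 2.4 with $p=\bar x$. The corresponding value of $\Delta$ is
$$\Delta_n=2\langle g(u_n)-\bar x,z_n-\bar x\rangle-\|z_n-\bar x\|^2\le\|g(u_n)-g(\bar x)\|^2+\varepsilon_n.\tag{3.2}$$
Put $d_n=\|u_n-\bar x\|$. Since $\|g(u_n)-g(\bar x)\|\le d_n$ and $\sigma\le1$, Lemma 2.4(i) gives
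$$d_{n+1}^2\le\tfrac34d_n^2+\tfrac14\|g(u_n)-g(\bar x)\|^2+\varepsilon_n.$$
The number $\ell=\limsup d_n$ is finite. If $\ell>0$, then $\|g(u_n)-g(\bar x)\|\le\max\{\ell/2,c_{\ell/2}d_n\}$ by Lemma 2.1. This leads to the contradiction
$$\ell^2\le\tfrac34\ell^2+\tfrac14\max\{\tfrac12,c_{\ell/2}\}^2\ell^2<\ell^2.$$
Thus $u_n\to\bar x$.

Finally, let $D_n=\max\{(d_n^2+\varepsilon_n)^{1/2},R/w_0^n\}$, which tends to $0$. By (3.2) and $\|g(u_n)-z_n\|\le3R$, the hypotheses of Lemma 2.4(ii) hold with $p=\bar x$ and $D=D_n$. Therefore $\rho_{w^n}(x_n)\le180D_n\to0$ and $\|x_n-\bar x\|\le55D_n+2D_n\to0$. □

We turn to lower bounds. A *deterministic method with budget $N$* knows $C$, $Q$, $u_1$, $R$ and $w$. It may evaluate each of $A$ and $A^*$ at most $N_0$ times, and $T_i$ at most $N_i$ times for $1\le i\le m$. The order of the evaluations, the query points and the output $x\in C$ may depend arbitrarily on earlier answers. We take $T_i=I$ for $i>m$.

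**Theorem 3.2.** *Let $H_1=H_2=C=\ell^2$, $u_1=0$ and $R>0$. For all weights $w$ and every deterministic method with budget $N$, there are a closed convex set $Q$, a linear operator $A$ with $\|A\|\le1$, and nonexpansive mappings $T_1,\dots,T_m$ such that $\operatorname{dist}(0,\Omega)\le R$ and the output satisfies*
$$\rho_w(x)\ge2^{-11}R\,\Lambda(w,N).$$

*Proof.* It suffices to find an example for each term of (1.4). Each example is built while the method runs, in such a way that all answers agree with the final data.

**Step 1: a hidden chain.** Let $M\ge2$, $c=R/\sqrt M$, $s\in[0,1]$ and $\kappa=\sqrt{1-s^2}$. For orthonormal vectors $e_0,\dots,e_M$, put $p=c(e_1+\dots+e_M)$ and
$$Uy=\sum_{k=1}^{M-1}\langle y,e_k\rangle e_{k+1}+\big(s\langle y,e_M\rangle+\kappa\langle y,e_0\rangle\big)e_0.$$
Then $\|U\|\le1$, $\|p\|=R$ and $p-Up=c(e_1-se_0)$.

Suppose that a method makes at most $M-2$ queries to $U$ or, when $s=0$, to $U$ and $U^*$ together. Fix $e_0$ and $e_1$ in advance. At the $k$th query, choose $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and to all query points so far, including the current one. At the end, choose the remaining vectors, which include $e_M$, orthogonal also to the output $x$. The $k$th answer involves only $e_0,\dots,e_{k+1}$, so the construction is consistent. As $x\perp e_M$,
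$$\langle(I-U)(x-p),e_1+\dots+e_M\rangle=-c,\qquad\langle(I-U)(x-p),e_0\rangle=(1-\kappa)\langle x,e_0\rangle+sc.\tag{3.3}$$
In particular, $\|(I-U)(x-p)\|\ge R/M$.

First take $s=0$, $M=2N_0+2$, $A=(I-U)/2$, $Q=\{ce_1/2\}=\{Ap\}$, and all $T_i=I$. This gives
$$\rho_w(x)\ge\frac{Rw_0}{2M}\ge\frac{Rw_0}{8N_0}.$$

Next fix $i\ge1$. Take $M=N_i+2$, $s^2=\min\{1,\hat w_i/w_i\}$ and $T_iy=Uy+c(e_1-se_0)$. Let $A=I$ and $Q=e_0^\perp$, and let the other mappings among $T_1,\dots,T_m$ equal $P_Q$. Then $p\in\Omega$, $x-T_ix=(I-U)(x-p)$, and
$$\rho_w(x)^2=w_i^2\|x-T_ix\|^2+\hat w_i^2\langle x,e_0\rangle^2.$$
Since $1-\kappa\le s^2\le\hat w_i/w_i$, (3.3) gives
$$w_isc\le w_i\|x-T_ix\|+\hat w_i|\langle x,e_0\rangle|\le\sqrt2\,\rho_w(x).$$
Using $w_i^2s^2=\nu_i$, $M\le3N_i$ and $\|x-T_ix\|\ge R/M$, we obtain
$$\rho_w(x)\ge R\sqrt{\frac{\nu_i}{6N_i}}\qquad\text{and}\qquad\rho_w(x)\ge\frac{Rw_i}{3N_i}.\tag{3.4}$$

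**Step 2: a chain shared by all the mappings.** It remains to treat $S=\sum_{i=1}^mw_i^2/N_i^2$. Put $\pi_i=w_i^2/(SN_i^2)$, so that $\sum_i\pi_i=1$. If some $\pi_i>\frac14$, then (3.4) gives $\rho_w(x)\ge R\sqrt S/6$. We may therefore assume that all $\pi_i\le\frac14$. Take $A=I$ and $Q=\ell^2$.

We build a finite list of *cells* $t=1,2,\dots$, each with a label in $\{1,\dots,m\}$:

- Begin with one cell of each label.
- At each query to $T_i$, append two cells of label $i$.
- When the output is announced, append one cell of each label.

Each new cell $t$ receives a unit vector $e_t$ orthogonal to the earlier vectors and to all points presented so far, including the current query or output. A cell of label $i$ has mass $\mu(t)=\pi_i/N_i$. There are at most $2N_i+2\le4N_i$ such cells, so the total mass is at most $4$. The *value* of $y\in\ell^2$ at $t$ is
$$y[t]=\frac{2\langle y,e_t\rangle}{R\sqrt{\mu(t)}}.$$

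The $k$th *$i$-segment* consists of all cells from the $(2k-1)$th cell of label $i$ to the $(2k)$th, inclusive. Let $\Pi_i$ be the mapping that sets all values on the first $i$-segment to $1$ and replaces the values on each other $i$-segment by their $\mu$-weighted mean. It leaves the other values, and the component orthogonal to all $e_t$, unchanged. Thus $\Pi_i$ is the projection onto a closed affine subspace.

Let $\mathcal M$ be the closed convex set of points whose values are nonincreasing, nonnegative, and equal to $1$ on the first $m$ cells. Then $\Pi_i(\mathcal M)\subset\mathcal M$. Define the nonexpansive mappings
$$T_i=\Pi_iP_{\mathcal M}.$$
The point of $\operatorname{span}\{e_t\}$ with all values $1$ is a common fixed point of norm at most $R$.

We check that a query $y$ to $T_i$ can be answered when it is made. The values of $y$ vanish on the two new cells and on all later cells. So do the values of $P_{\mathcal M}y$, since setting them to zero preserves membership in $\mathcal M$ and cannot increase the distance to $y$. Hence $P_{\mathcal M}y$ is determined by the earlier cells. The first new cell closes an $i$-segment, and $P_{\mathcal M}y$ vanishes on all later $i$-segments. So $T_iy$ is determined as well.

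Let $x$ be the output and $\tilde x=P_{\mathcal M}x$. The values of $\tilde x$ are nonincreasing, equal to $1$ on the first $m$ cells, and equal to $0$ on the last $m$ cells. Since $T_jx\in\mathcal M$, we have $\|x-T_jx\|\ge\|\tilde x-\Pi_j\tilde x\|$. Consequently,
$$\rho_w(x)^2\ge\frac{R^2}4\sum_t\mu(t)\phi(t),\qquad\text{where}\quad\phi(t)=\sum_{j=1}^mw_j^2\big(\tilde x[t]-(\Pi_j\tilde x)[t]\big)^2.\tag{3.5}$$

**Step 3: integration over levels.** Let $\lambda\in(0,1)$ be different from all values of $\tilde x$. Among the cells of label $i$, let $a_i$ be the last with value above $\lambda$, and $b_i$ the first with value below $\lambda$. Put
$$\delta_i=\tilde x[a_i]-\tilde x[b_i],\qquad\ell_i=N_i\delta_i,\qquad c_i=(\Pi_i\tilde x)[a_i].$$
These quantities depend on $\lambda$. A given pair $(a_i,b_i)$ occurs on an interval of levels of length $\delta_i$, and there are at most $4N_i$ such pairs. Hence
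$$\Phi(\lambda):=\sum_i\frac{\pi_i}{\ell_i}\big(\phi(a_i)+\phi(b_i)\big)\qquad\text{satisfies}\qquad\int_0^1\Phi(\lambda)\,d\lambda\le2\sum_t\mu(t)\phi(t).\tag{3.6}$$

Call the label $j$ *good* at $\lambda$ if

1. $[a_j,b_j]$ is a $j$-segment,
2. $\ell_j\ge\frac1{32}$,
3. $|c_j-\lambda|\ge\delta_j/16$.

If condition 1 fails, then $a_j$ and $b_j$ are adjacent cells created by one query. At a given level this happens for at most one label. For fixed $j$, condition 2 fails on a set of levels of measure at most $4N_j/(32N_j)=\frac18$. Condition 3 also fails on a set of measure at most $\frac18$, because $c_j$ is constant on each of the intervals above. Thus $\Gamma(\lambda)=\sum_{j\text{ good}}\pi_j$ satisfies
$$\int_0^1\Gamma(\lambda)\,d\lambda\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12.\tag{3.7}$$

Fix $\lambda$. For $k\ge0$, let $B_k^\pm$ be the set of good labels $j$ with $2^k\le32\ell_j<2^{k+1}$ and $\pm(c_j-\lambda)>0$. Put $\Gamma_k^\pm=\sum_{j\in B_k^\pm}\pi_j$.

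Take $i,j\in B_k^+$ with $b_i\le b_j$. By monotonicity $a_j<b_i$, so $b_i$ lies in the segment $[a_j,b_j]$. Hence $(\Pi_j\tilde x)[b_i]=c_j>\lambda>\tilde x[b_i]$. The $j$th term of $\phi(b_i)$ therefore contributes to $\Phi(\lambda)$ at least
$$\frac{\pi_i}{\ell_i}\cdot\frac{w_j^2\delta_j^2}{256}=S\pi_i\pi_j\frac{\ell_j^2}{256\,\ell_i}\ge2^{k-14}S\pi_i\pi_j.$$
Summing over these pairs gives at least $2^{k-15}S(\Gamma_k^+)^2$. The same argument applies to $B_k^-$, using $\phi(a_i)$ and the pairs with $a_i\ge a_j$. By the Cauchy–Schwarz inequality,
$$\Phi(\lambda)\ge2^{-15}S\sum_{k,\pm}2^k(\Gamma_k^\pm)^2\ge2^{-17}S\,\Gamma(\lambda)^2.$$
By (3.7), $\int_0^1\Phi\ge2^{-19}S$. Now (3.5) and (3.6) give $\rho_w(x)^2\ge2^{-22}R^2S$. □

The two theorems have the following consequences.

**Corollary 3.3.** *Consider all problems in $H_1=H_2=\ell^2$ with $\|A\|\le1$, $u_1\in C$ and $\operatorname{dist}(u_1,\Omega)\le R$. Let $V(w,N)$ be the infimum, over deterministic methods with budget $N$, of the worst-case value of $\rho_w$ at the output. Then, for all $m$, $w$ and $N$,*
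$$2^{-11}R\,\Lambda(w,N)\le V(w,N)\le540R\,\Lambda(w,N).$$
*A single sweep achieves the upper bound, in arbitrary real Hilbert spaces.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound, homogeneity in $w$ lets us assume that $\Lambda(w,N)=1$. Put
$$w_0'=K_0=\lfloor w_0/3\rfloor+1,\qquad w_i'=w_i/3,\qquad K_i=\lceil N_i/2\rceil\quad(i\ge1).$$
Then $\hat w_i'\le\hat w_i/3+1$, so $\nu_i'\le\nu_i/9+w_i/3\le\frac49N_i\le K_i$. Also $\sum_{i\ge1}(w_i'/K_i)^2\le\frac49$. Hence $(w',K)$ is admissible.

The sweep respects the budget, since $K_0\le N_0$ and $J\le\lfloor w_j'\rfloor\le\lfloor N_j/2\rfloor$. Run it with $a=u=u_1$. Lemma 2.4, with $p=P_\Omega u_1$ and $D=R$, gives $\rho_w(x)\le3\rho_{w'}(x)\le540R$. □

For instance, with $N$ evaluations of each of $m\ge2$ mappings, the minimax value of $(\sum_{i\le m}\|x-T_ix\|^2)^{1/2}$ has order $R(N^{-1/2}+\sqrt m/N)$. So this order does not depend on $m$ as long as $m\le N$.

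**Corollary 3.4.** *In Theorem 3.1, take $m_n=w_0^n=K_0^n=2^n$, and $K_i^n=2^n$, $w_i^n=2^{n/2}$ for $1\le i\le m_n$. Then $x_n\to\bar x$. With $N=2^n$, computing $x_1,\dots,x_n$ takes fewer than $2N$ evaluations of each of $A,A^*,P_Q,T_1,\dots,T_N$, and*
$$\operatorname{dist}(Ax_n,Q)\le\frac{180R}N,\qquad\Big(\sum_{i=1}^N\|x_n-T_ix_n\|^2\Big)^{1/2}\le\frac{180R}{\sqrt N}.$$
*Both orders are optimal in the worst case among deterministic methods in $\ell^2$ with these budgets. On each fixed problem, the two quantities are $o(1/N)$ and $o(1/\sqrt N)$, respectively.*

*Proof.* Here $\nu_i=K_i=N$, $\sum_{i\ge1}w_i^2/K_i^2=1$ and $J=0$, so Theorem 3.1 applies. Optimality of the first bound follows from the first example in the proof of Theorem 3.2. For the second, use that theorem with $w=(0,1,\dots,1)$. In both cases take $g\equiv0$. □

**Remark 3.5.** No choice of parameters gives (1.3) the first rate of Corollary 3.4. Let $C=H_1=H_2=\mathbb R^2$, $T_i=I$, $g\equiv0$ and $x_1=0$. Let $A=\operatorname{diag}(1,\tau)$ and $Q=\{(0,\tau R)\}$, where $\tau=1/(2\sqrt N)$. The second coordinate $t_n$ of the iterate in (1.3) satisfies
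$$t_{n+1}=(1-\alpha_n)t_n+\gamma_n\mu_n\tau^2(R-t_n).$$
Since $\gamma_n\mu_n<2$, induction gives $0\le t_{n+1}\le nR/(2N)$ for $n\le N$. Hence $\operatorname{dist}(Ax_{N+1},Q)\ge R/(4\sqrt N)$.

**Remark 3.6.** Theorem 3.1 has the same assumptions on the data, and the same limit, as [14, Theorem 3.1], but it concerns a different iteration. That iteration uses neither $R$ nor the modulus of $g$. The rates concern residuals, and no rate is claimed for $\|x_n-\bar x\|$. The lower bound does not cover randomized methods. Projections onto $C$ are not part of the budget: a sweep uses $L+1+\sum_{i\ge1}K_i$ of them, and $L=\max_iK_i$ when all $K_i$ are powers of two. The numerical constants have not been optimized.

## References

[1] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014) 17.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

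[3] R.I. Boţ, D. Meier, A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces, arXiv:1911.11656.

[4] K. Bredies, E. Chenchene, E. Naldi, Graph and distributed extensions of the Douglas–Rachford method, SIAM J. Optim. 34 (2024) 1569–1594.

[5] C. Byrne, A unified treatment of some iterative algorithms in signal processing and image reconstruction, Inverse Probl. 20 (2004) 103–120.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[7] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[8] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, Proc. Conference on Learning Theory, 2020.

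[9] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[10] G. Lan, First-order and Stochastic Optimization Methods for Machine Learning, Springer, Cham, 2020.

[11] G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016) 201–235; see also [10].

[12] F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021) 405–418.

[13] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[14] S. Lv, C.S. Fong, Viscosity approximation with MK contractions for a common fixed point problem and a split feasibility problem, J. Nonlinear Funct. Anal. 2023 (2023) 23.

[15] Y. Malitsky, M.K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, Math. Program. 201 (2023) 231–262.

[16] A. Meir, E. Keeler, A theorem on contraction mappings, J. Math. Anal. Appl. 28 (1969) 326–329.

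[17] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

[18] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[19] N.T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, A. Gasnikov, Complexity of multiblock convex-concave saddle-point problems with general smooth coupling, arXiv:2610.12656.

[20] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[21] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. International Conference on Machine Learning, 2022.

[22] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017) 640–660.

[23] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, arXiv:2612.42517.

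[24] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007) 342–352.

[25] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).

[26] J. Zhang, P. Jaillet, Multi-timescale primal dual hybrid gradient with application to distributed optimization, arXiv:2506.15387.
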